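\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\M}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\curv}{\operatorname{curv}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\res}{\mathbin{\llcorner}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}[defin]{Remark}
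\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{proposition}[defin]{Proposition}
\newtheorem{corollary}[defin]{Corollary}

\title[Smooth approximation of generalized Gauss graphs]{A generalized Gauss graph of finite Canham--Helfrich energy that is not a mass-bounded limit of closed surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
It is proved that a closed generalized Gauss graph in $\R^3$ need not be a weak limit, with bounded masses, of Gauss graphs of immersed surfaces without boundary. The example is special, has multiplicity one and finite Canham--Helfrich energy, and its curvatures belong to $L^p$ for every $p<\infty$. The topology of the approximating surfaces is arbitrary. The obstruction is local and the summability is sharp, since closed special generalized Gauss graphs with bounded curvatures are shown to be locally approximable. As a complement, the strata of the projection of an integral Legendrian current are proved to be $\cC^2$-rectifiable in every dimension.
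\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of Canham \cite{Can70} and Helfrich \cite{Hel73}, the equilibrium shapes of lipid vesicles have been sought among the minimizers of the bending energy
\begin{equation}\label{CH}
\cE(M)\coloneqq\int_M\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de\cH^2 .
\end{equation}
Here $M\subset\R^3$ is a closed oriented surface, $H$ and $K$ are the trace and the determinant of the differential $L$ of its Gauss map, and $\alpha_H,\alpha_K,H_0$ are constants. Minimizing sequences can degenerate, so the class of competitors has to be enlarged. One then wants to know how faithfully the larger class represents surfaces.

One such enlargement is due to Anzellotti, Serapioni, and Tamanini \cite{AST90}. A surface is identified with the current of integration on the graph of its Gauss map, whose mass is
\begin{equation}\label{mass}
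\int_M\sqrt{1+|L|^2+K^2}\,\de\cH^2 .
\end{equation}
Sequences with bounded mass are compact. The properties that survive in the limit (rectifiability, orthogonality of the normal, and a sign condition) are taken as the definition of a \emph{generalized Gauss graph}, and those without vertical parts are called \emph{special}. These currents enter the derivation of bending energies in \cite{LR16}. Kubin, Lussardi, and Morandotti \cite{KLM24} extended $\cE$ to them and found minimizers, in classes defined by a priori bounds, whenever
\begin{equation}\label{constants}
4\alpha_H>\alpha_K>0 .
\end{equation}
By design, limits of smooth Gauss graphs with bounded masses are generalized Gauss graphs, see the footnote in \cite[Section~2.2]{KLM24}. This paper concerns the converse. Is every closed generalized Gauss graph, or at least every competitor of \cite{KLM24}, such a limit?

Several singular objects can be smoothed with bounded mass. This is true of polyhedral graphs \cite{BK82}, of graphs of differences of convex functions \cite{PR13}, and of the sublevel sets of such functions at weakly regular values \cite{CSC26}. For general single-valued graphs, the corresponding statement is formulated as a conjecture in \cite[Section~1.3]{FS13}. Negative results are known for Cartesian currents in higher codimension \cite{Muc98}, and for the approximation of curvature varifolds under $L^p$ bounds on the curvature \cite{AGP98}. A bound on \eqref{mass} is much weaker than an $L^2$ bound on $L$. It lets the surfaces form creases, and creases can be used to get rid of infinitely many branch points. To our knowledge, the question above has not been answered.

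Our main result, Theorem~\ref{thm_main}, gives a negative answer. We construct a closed special generalized Gauss graph $\Sigma$ in $\R^3$, with multiplicity one and with energy as close as we wish to that of two round spheres, such that
\[
\int_{M_j}K^-\,\de\cH^2\to+\infty
\]
whenever the Gauss graphs of immersed surfaces $M_j$ without boundary converge to $\Sigma$. The genus and the number of components of $M_j$ are free. Given any nondecreasing $\Phi\colon[0,\infty)\to[0,\infty)$, we can arrange that $\Phi(|L|)$ is summable on $\Sigma$. The example also shows that the set of mass-bounded limits of closed smooth Gauss graphs is not closed under mass-bounded limits. Moreover, for a suitable confinement set, the minimizer provided by \cite{KLM24} lies outside this set (Corollary~\ref{cor_min}).

The summability cannot be improved. By Theorem~\ref{thm_bounded}, a closed special generalized Gauss graph with $L\in L^\infty$ is, near each point, a mass-bounded limit of Gauss graphs of immersed surfaces. Hence the condition $L\in L^p$ guarantees local approximability exactly when $p=\infty$.

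Smooth surfaces do describe generalized Gauss graphs in a weaker sense. In \cite[Theorem~4.12]{KLM24}, closed minimizers are shown to be $\cC^2$-rectifiable in the sense of \cite{AS94}, by means of Menne's theorem on integral varifolds \cite{Men13}. Theorem~\ref{thm_reg} proves $\cC^2$-rectifiability for the strata of all dimensions of any integral Legendrian current, with no sign condition. For the top stratum of a generalized Gauss graph this also follows from \cite{Men13}, which our proof does not use. The case of curves is treated in \cite{Del07}, and a parallel result for closed sets is in \cite{MS19}. For currents that are only rectifiable the conclusion fails, see \cite{Koh77} and the erratum to \cite{Fu98}.

The paper is organized as follows. Section~\ref{sec:GGG} fixes the definitions, and Section~\ref{sec:example} contains the construction of $\Sigma$. In Section~\ref{sec:main} we prove some technical lemmas, then Theorems~\ref{thm_main} and~\ref{thm_bounded}, and finally Theorem~\ref{thm_reg}.

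\subsection{The mechanism of the example and outlook}
The current $\Sigma$ comes from a double cover of a sphere with infinitely many branch points. Three lines along which the two sheets cross leave each branch point. An approximating surface can follow the sheets through the crossings, and then it has to create a total angle $4\pi$ at the branch point. Alternatively, it can change sheet along one of the lines, and then it forms a crease. We make the second option expensive by corrugating both sheets in a thin strip around each line. The smooth sheets pay for the corrugation in proportion to the area of the strip, whereas a crease pays in proportion to its length. Each branch point therefore forces a fixed amount of negative curvature at an arbitrarily small cost for $\Sigma$. Accumulating defects that are cheap to create and expensive to remove is a familiar scheme, see for instance \cite{Muc98,Bet20}.

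The approximating surfaces may have necks, handles, and tentacles. To detect their curvature we use the area of intrinsic balls, whose upper bound requires no topological information.

Two questions remain open here. We do not decide whether \emph{iterated} mass-bounded limits of smooth Gauss graphs exhaust the closed generalized Gauss graphs, as our example is reached in two steps. We also do not glue the local approximations of Theorem~\ref{thm_bounded} into closed surfaces.

\section{Background on generalized Gauss graphs}\label{sec:GGG}

In this section we collect the notation and the known facts that will be needed.

\subsection{Rectifiable currents}
We follow \cite{Fed69}. An integer rectifiable current with carrier $G$, orientation $\eta$, and multiplicity $\beta\geq1$ is written $T=\llb G,\eta,\beta\rrb$. Its mass is $\M(T)$ and its mass measure is $\|T\|$. It is \emph{locally integral} if $\partial T$ has locally finite mass, and \emph{closed} if $\partial T=0$.

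Closed locally integral currents with locally bounded masses have a weakly convergent subsequence, with a limit of the same kind. The convergence holds locally in the flat norm. Consequently, given a linear projection, almost all slices converge along a further subsequence \cite[4.2.17, 4.3.1, 4.3.2]{Fed69}. We shall use Fu's uniqueness theorem in the following form.

\begin{theorem}[\cite{Fu89}, see also {\cite[Theorem~1.1]{FS13}}]\label{thm_Fu}
Let $U\subseteq\R^n$ be open and let $T$ be a closed locally integral $n$-current in $U\times\R^n$, with coordinates $(x,\xi)$, on whose support $\xi$ is bounded. If $T\res\sum_i\de\xi_i\wedge\de x_i=0$ and $T\res\de x_1\wedge\dots\wedge\de x_n=0$, then $T=0$.
\end{theorem}

We also recall Scheff\'e's lemma. If $u_j,u\geq0$, $\liminf_j u_j\geq u$ almost everywhere, and $\int u_j\to\int u<\infty$, then $u_j\to u$ in $L^1$.

\subsection{Gauss graphs}
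Let $\Omega\subseteq\R^3$ be open, let $\Pi\colon\R^3_x\times\R^3_y\to\R^3_x$ be the projection, and put
\[
\varphi\coloneqq y\cdot\de x,\qquad
\varphi^*\coloneqq y_1\,\de x_2\wedge\de x_3+y_2\,\de x_3\wedge\de x_1+y_3\,\de x_1\wedge\de x_2 .
\]
As in \cite{AST90} and \cite[Section~3.3]{LR16}, the class $\curv_2(\Omega)$ of \emph{generalized Gauss graphs} consists of the locally integral $2$-currents $\Sigma=\llb G,\eta,\beta\rrb$ in $\Omega\times\R^3_y$, supported in $\Omega\times\Sp^2$, such that
\[
\Sigma\res\varphi=0\qquad\text{and}\qquad\Sigma\res\varphi^*\geq0 .
\]
Write $\eta=\eta_0+\eta_1+\eta_2$, where $\eta_i$ has degree $i$ in the $y$-directions, and set $|\Sigma_i|\coloneqq|\eta_i|\,\|\Sigma\|$. Then $\Sigma\res\varphi^*=|\Sigma_0|$. In particular, weak convergence in $\curv_2(\Omega)$ implies the convergence of the Radon measures $|\Sigma_0|$.

The current $\Sigma$ is \emph{special}, written $\Sigma\in\curv_2^*(\Omega)$, if $\eta_0\neq0$ almost everywhere on $G$. The tangent plane of $G$ at $(x,y)$ is then the graph of a linear map $L\colon y^\perp\to y^\perp$, and $|L|=|\eta_1|/|\eta_0|$. With $H=\tr L$ and $K=\det L$, the energy, area, and volume of \cite{KLM24} are
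\begin{gather*}
\cE(\Sigma)=\int\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de|\Sigma_0|,\\
\cA(\Sigma)=\int\de|\Sigma_0|,\qquad
\cV(\Sigma)=\frac13\int x\cdot y\,\de|\Sigma_0| .
\end{gather*}

For any $\Sigma\in\curv_2(\Omega)$, the image of $|\Sigma_0|$ under $(x,y)\mapsto(x,y^\perp)$ is an integral varifold $V_\Sigma$. Given a test vector field $\zeta$, the differential of the $1$-form $(y\times\zeta(x))\cdot\de x$, evaluated on $\eta$, equals $|\eta_0|\operatorname{div}_{y^\perp}\zeta+O(|\zeta||\eta_1|)$. Hence the first variation satisfies
\begin{equation}\label{firstvar}
\|\delta V_\Sigma\|\leq C\,\Pi_\#\big(|\Sigma_1|+\|\partial\Sigma\|\big).
\end{equation}

A \emph{regular surface} in an open set $U\subseteq\R^3$ is a proper $\cC^2$ immersion $F\colon M\to U$ of an oriented surface without boundary, possibly disconnected. We give $M$ the induced metric. If $\nu$ is the unit normal, then $\Sigma_F\coloneqq(F,\nu)_\#\llb M\rrb$ is a closed element of $\curv_2^*(U)$, with mass \eqref{mass}.

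\begin{defin}
A closed $\Sigma\in\curv_2(\Omega)$ is \emph{approximable} in an open set $U\subseteq\Omega$ if there are regular surfaces $F_j$ in $U$ such that $\Sigma_{F_j}\wto\Sigma$ in $U\times\R^3_y$ with locally bounded masses.
\end{defin}

Approximability in $U$ implies approximability in every open subset of $U$.

\section{A two-sheeted generalized Gauss graph}\label{sec:example}

In this section we build the example. Points of $\R^3$ are written $(p,z)$ with $p\in\R^2$, and $\R^2$ is identified with $\{z=0\}$.

Let $N$ be a smooth embedded sphere with outer normal $\nu_N$, which near the origin coincides with $\R^2$ and has $\nu_N=e_3$. A small cap of a unit sphere can be flattened with curvatures bounded independently of the size of the cap. We may therefore take the energy, area, and volume of $N$ as close as we like to those of $\Sp^2$.

In the flat part of $N\setminus\{0\}$ choose open discs $D_k$, with centers $b_k$, radii $R_k$, and pairwise disjoint closures, which converge to the origin. Three radii at mutual angles $2\pi/3$, called \emph{spokes}, divide $D_k$ into three convex \emph{sectors}. On each spoke we mark the point at distance $R_k/60$ from $b_k$.

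Set $Z\coloneqq\{0,b_1,b_2,\dots\}$. Since $N\setminus Z$ is a plane minus a discrete set, it has a connected double cover $\varpi\colon X\to N\setminus Z$ with nontrivial monodromy around every $b_k$. We pull back the metric and the orientation to $X$, and regard functions on $N$ as functions on $X$. A function on $X$ is \emph{odd} if it changes sign under the deck transformation.

\begin{lemma}\label{lem_v}
There is a smooth odd function $v\colon X\to\R$, with arbitrarily small $\cC^2$ norm, such that
\begin{itemize}
\item[(i)] $v$ and $\nabla v$ tend to zero as $\varpi$ approaches $Z$, and $v^2$ extends to a smooth function on $N$;
\item[(ii)] $\nabla v\neq0$ wherever $v=0$, and the zeros of $v$ over $D_k$ are the points over the spokes;
\item[(iii)] near each marked point the two branches of $v$ are $\pm\gamma t$, where $t$ is the signed distance from the spoke and $\gamma>0$ depends on the point.
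\end{itemize}
\end{lemma}

\begin{proof}
Odd functions are the sections of a real line bundle on $N\setminus Z$. In polar coordinates around $b_k$, the formula $\sin(3\theta/2)$ defines a section near $\overline D_k\setminus\{b_k\}$ that vanishes transversally along the spokes. By the transversality theorem there is a global section $v_0$, transversal to the zero section, that agrees with these on all the sets $\overline D_k\setminus\{b_k\}$.

Choose smooth functions $\chi_i\geq0$ on $N\setminus Z$, with compact and locally finite supports and no common zero. We require that each marked point lie in exactly one support, and that the corresponding $\chi_i$ equal the smooth positive function $|t/v_0|$ near it. Put $v\coloneqq\sum_ic_i\chi_iv_0$, with $c_i>0$ so small that the series converges in $\cC^m(X)$ for every $m$ and has small $\cC^2$ norm. Properties (ii) and (iii) are clear. Property (i) holds because the partial sums vanish near $Z$.
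\end{proof}

We now corrugate the sheets. Consider the $i$-th marked point, lying in $D_k$, and take orthonormal coordinates $(s,t)$ centered there, with the spoke on $\{t=0\}$. Fix $0<\ell\leq R_k/600$ such that (iii) holds on $[-3\ell,3\ell]^2$. These squares are pairwise disjoint, and each lies within distance $R_k/30$ of its $b_k$. Let $\chi$ be a smooth cut-off function, supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. For $0<\lambda\leq\ell/6$, define
\begin{equation}\label{gi}
g_i(s,t)\coloneqq\frac{\lambda^2}{\omega\ell}\cos\Big(\frac{\pi s}\lambda\Big)\chi\Big(\frac s\ell\Big)\chi\Big(\frac t\lambda\Big),
\qquad\omega\coloneqq\frac{\gamma}{\sqrt{1+\gamma^2}} .
\end{equation}
The numbers $\gamma,\omega,\ell,\lambda$ depend on $i$. As $\lambda\to0$ with the others fixed,
\begin{equation}\label{gsmall}
\|g_i\|_{\cC^1}\to0,\qquad\|\nabla^2g_i\|_\infty=O(1),\qquad\cH^2(\spt g_i)\to0 .
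\end{equation}
The next lemma says that the creased graphs of $g_i\pm\gamma|t|$ have many intrinsic balls whose area exceeds the Euclidean one.

\begin{lemma}\label{lem_ball}
The following holds if $\lambda$ is small enough, depending on $\gamma$ and $\ell$. Let $\sigma\in\{+,-\}$, and let $p=(s_0,0)$ satisfy $|s_0|\leq\ell$ and $\sigma\cos(\pi s_0/\lambda)=1$. Let $E$ be the part of the graph of $g_i+\sigma\gamma|t|$ lying over those $q$, with $|q-p|\leq2\lambda$, for which the lift of the segment $[p,q]$ to this graph has length less than $\lambda$. Then
\[
\cH^2(E)\geq\Big(\pi+\frac{3\lambda}{\ell}\Big)\lambda^2 .
\]
\end{lemma}

\begin{proof}
Both cut-offs equal $1$ within distance $2\lambda$ of $p$. Put $\delta\coloneqq\lambda/(\omega\ell)$. After a translation in $s$ and possibly a reflection in $z$, we have $p=0$ and the graph is
\[
z=\gamma|t|+a(s),\qquad a(s)\coloneqq\delta\lambda\cos(\pi s/\lambda).
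\]
In the coordinates $s$ and $\tau\coloneqq\sqrt{1+\gamma^2}\,t$, its metric is
\[
(1+a'^2)\,\de s^2+2\omega\operatorname{sgn}(\tau)\,a'\,\de s\,\de\tau+\de\tau^2 .
\]
The determinant is $1+(1-\omega^2)a'^2\geq1$. Write $(s,\tau)=\rho(\cos\theta,\sin\theta)$. Using $\sqrt{1+u}\leq1+u/2$ and $|a'|\leq\pi\delta$, the radial segment ending at $(\rho,\theta)$, with $\rho\leq2\lambda$, has length at most
\[
\rho-\omega\delta\lambda\,|\sin\theta|\Big(1-\cos\frac{\pi\rho\cos\theta}{\lambda}\Big)+\pi^2\delta^2\lambda .
\]
For a large absolute constant $C$ and small $\delta$, this quantity is less than $\lambda$ at
\[
\rho=\rho(\theta)\coloneqq\lambda\Big(1+\omega\delta\,|\sin\theta|\big(1-\cos(\pi\cos\theta)\big)-C\delta^2\Big).
\]
Thus $E$ contains the part of the graph over $\{\rho\leq\rho(\theta)\}$. Since
\[
\int_0^{2\pi}|\sin\theta|\big(1-\cos(\pi\cos\theta)\big)\,\de\theta=4,
\]
we obtain
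\[
\cH^2(E)\geq\frac12\int_0^{2\pi}\rho(\theta)^2\,\de\theta\geq\lambda^2(\pi+4\omega\delta-2\pi C\delta^2).
\]
As $\omega\delta=\lambda/\ell$, it is enough to require $2\pi C\delta\leq\omega$.
\end{proof}

From now on every $\lambda$ is as small as Lemma~\ref{lem_ball} requires. We put
\begin{equation}\label{defSigma}
\begin{gathered}
g\coloneqq\sum_ig_i,\qquad f\coloneqq g+v,\qquad F\coloneqq\varpi+f\,(\nu_N\circ\varpi),\\
\Sigma\coloneqq(F,\nu)_\#\llb X\rrb ,
\end{gathered}
\end{equation}
where $\nu$ is the unit normal of $F$. We always take $\|v\|_{\cC^1}+\|g\|_{\cC^1}$ less than $1/10$ and small in terms of $N$. Then $F$ is an immersion into a tubular neighborhood of $N$, and $\nu$ is close to $\nu_N\circ\varpi$. The set $A\coloneqq F(X)\cup Z$ is compact.

\begin{proposition}\label{prop_Sigma}
Let $\Phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing and let $\eps>0$. The parameters can be chosen so that $\Sigma$ is a closed element of $\curv_2^*(\R^3)$ with compact support and multiplicity one,
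\begin{equation}\label{summable}
\int\big(\Phi(|L|)+|L|^4\big)\,\de|\Sigma_0|<\infty ,
\end{equation}
and $\cE(\Sigma)$, $\cA(\Sigma)$, $\cV(\Sigma)$ differ by less than $\eps$ from twice their values on $\Sp^2$.
\end{proposition}

\begin{proof}
We choose first $N$, then $v$, then the numbers $\ell$, and finally the numbers $\lambda$. Outside the supports of the $g_i$, the map $F$ is $\cC^2$-close to $\varpi$. Over $\spt g_i$, by \eqref{gsmall}, the curvature $|L|$ stays bounded and the area tends to zero as $\lambda\to0$. So the integrals of $1+\Phi(|L|)+|L|^4$ over these sets can be given an arbitrarily small sum. This proves \eqref{summable}, the finiteness of $\M(\Sigma)$, and the assertion on $\cE$, $\cA$, and $\cV$.

If $F$ takes the same value at two distinct points, they lie in one fiber of $\varpi$ and $v$ vanishes there. By Lemma~\ref{lem_v}(ii) the two normals differ. Hence $(F,\nu)$ is injective and the multiplicity is one. The conditions on $\varphi$, $\varphi^*$, and $\eta_0$ hold because $F$ is an immersion.

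It remains to see that $\partial\Sigma=0$. The compact countable set $Z$ has zero capacity. Thus there are smooth functions $\zeta_m\colon N\to[0,1]$, vanishing near $Z$, with $\zeta_m\to1$ almost everywhere and $\|\nabla\zeta_m\|_{L^2}\to0$. For every test $1$-form $\psi$,
\[
\Big|\int_X\zeta_m\,(F,\nu)^*\de\psi\Big|=\Big|\int_X\de\zeta_m\wedge(F,\nu)^*\psi\Big|\leq C\|\nabla\zeta_m\|_{L^2}\,\big\|1+|L|\big\|_{L^2} .
\]
Letting $m\to\infty$ gives $\Sigma(\de\psi)=0$.
\end{proof}

\section{Approximation and regularity}\label{sec:main}

\subsection{Technical lemmas}
The first lemma is a classical estimate going back to Fiala and Hartman \cite{Fia41,Har64}. We include its proof, which shows that the topology plays no role. We write $K^-\coloneqq\max\{-K,0\}$.

\begin{lemma}\label{lem_Fiala}
Let $\mathcal B$ be a relatively compact metric ball of radius $r$ in a smooth Riemannian surface without boundary. Then
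\[
\cH^2(\mathcal B)\leq\Big(\pi+\frac12\int_{\mathcal B}K^-\,\de\cH^2\Big)r^2 .
\]
\end{lemma}

\begin{proof}
Let $J(\rho,\theta)\,\de\rho\,\de\theta$ be the area element in geodesic polar coordinates, and let $c(\theta)$ be the minimum of $r$ and the cut distance. For $\rho<c(\theta)$ we have $\partial_\rho^2J=-KJ\leq K^-J$, with $J=0$ and $\partial_\rho J=1$ at $\rho=0$. Therefore
\[
J(\rho,\theta)\leq\rho\Big(1+\int_0^{c(\theta)}K^-J\,\de\rho'\Big),
\]
and it suffices to integrate in $\rho$ and $\theta$.
\end{proof}

The next two statements share the following setting. The current $\Sigma$ is the one in \eqref{defSigma}, and $B$ is an open ball centered at the origin. The maps $F_j\colon M_j\to B$ are smooth regular surfaces, with normals $\nu_j$ and intrinsic distances $d_j$, such that
\begin{equation}\label{standing}
\Sigma_{F_j}\wto\Sigma\quad\text{in }B\times\R^3_y,\qquad (F_j)_\#(K_j^-\cH^2)\overset*\wto\kappa\quad\text{in }B,
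\end{equation}
where $\kappa$ is a finite measure.

Fix a small $h>0$ and then any sufficiently large $k$, and write $D,b,R$ for $D_k,b_k,R_k$. The cylinder $Q\coloneqq D\times(-h,h)$ and the ball $B_R(b)$ are compactly contained in $B$. The set $A\cap\overline Q$ is the union of the graphs of
\[
f^\pm\coloneqq g\pm|v|,\qquad\text{where}\quad|f^\pm|<h/2\quad\text{and}\quad\sqrt{1+|\nabla f^\pm|^2}\leq1.01 .
\]
For $p,q\in\overline D$ we set $p^\pm\coloneqq(p,f^\pm(p))$, and we denote by $\Gamma^\pm(p,q)$ the graph of $f^\pm$ over $[p,q]$. Let $P_j\colon F_j^{-1}(Q)\to D$ be the horizontal component of $F_j$. Since $|\Sigma_0|$ does not charge $\partial Q\times\Sp^2$, we have
\begin{equation}\label{varifold}
\int_{F_j^{-1}(Q)}\Psi(F_j,\nu_j)\,\de\cH^2\to\int_{Q\times\Sp^2}\Psi\,\de|\Sigma_0|
\qquad\text{for all }\Psi\in\cC^0(\overline Q\times\Sp^2).
\end{equation}

\begin{lemma}\label{lem_lift}
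Along a subsequence the following hold.
\begin{itemize}
\item[(i)] For almost every $p\in D$ and all large $j$, the set $P_j^{-1}(p)$ consists of two points $p_j^\pm$. Moreover $F_j(p_j^\pm)\to p^\pm$, and $\nu_j(p_j^\pm)$ tends to the upward normal of the graph of $f^\pm$ at $p^\pm$.
\item[(ii)] For almost every $(p,q)\in D\times D$ and each sign $\sigma$,
\[
\limsup_j\min\big\{d_j(p_j^\sigma,q_j^+),\,d_j(p_j^\sigma,q_j^-)\big\}\leq3|p-q| .
\]
If in addition $p$ and $q$ lie in the same sector, then
\[
\limsup_jd_j(p_j^\sigma,q_j^\sigma)\leq\cH^1(\Gamma^\sigma(p,q)).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We extract subsequences without relabeling.

(i) Let $n_j(p)\coloneqq\#P_j^{-1}(p)$. The area formula and \eqref{varifold}, with $\Psi=|y_3|$, give $\int_Dn_j\to2\cH^2(D)$. The closed currents $(F_j)_\#\llb M_j\rrb$ converge to $\Pi_\#\Sigma$ with locally bounded masses. Hence, for almost every $p$, their slices over $p$ converge in $Q$ to $\delta_{p^+}+\delta_{p^-}$. In particular $\liminf_jn_j\geq2$ almost everywhere. By Scheff\'e's lemma we may assume that, for almost every $p$, we have $n_j(p)=2$ for large $j$. The convergence of the slices then gives $F_j(p_j^\pm)\to p^\pm$.

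Next apply \eqref{varifold} to $\Psi=\dist(\cdot,\spt\Sigma)$ and use the area formula again. We may assume that the distance of $(F_j,\nu_j)(p_j^\pm)$ from $\spt\Sigma$ tends to zero for almost every $p$. If $p$ is not on a spoke, only one point of $\spt\Sigma$ lies over each of $p^+$ and $p^-$. So the normals converge.

(ii) The area of $F_j^{-1}(Q\cap\{|z|\geq h/2\})$ tends to zero. By the coarea formula there are $h_j\in(h/2,h)$ such that the sets $E_j\coloneqq F_j^{-1}(D\times\{\pm h_j\})$ have lengths tending to zero, and we may assume that these lengths are summable. By Crofton's formula and the Borel--Cantelli lemma, almost every line misses $P_j(E_j)$ for large $j$. Using also the theorems of Sard and Fubini, almost every pair $(p,q)$ has the following properties:
\begin{itemize}
\item the line through $p$ and $q$ is transversal to every $P_j$ and misses $P_j(E_j)$ for large $j$;
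\item (i) holds at $p$, at $q$, and at almost every point of $[p,q]$.
\end{itemize}
Fix such a pair and write $\Gamma^\pm\coloneqq\Gamma^\pm(p,q)$. For large $j$, the part of $P_j^{-1}([p,q])$ where $|z|<h_j$ is a compact oriented one-dimensional manifold with boundary $\{p_j^\pm,q_j^\pm\}$. The map $P_j$ preserves the orientation at these four points. Hence the manifold contains two disjoint arcs, each going from one of $p_j^\pm$ to one of $q_j^\pm$.

Set $m_j(p,q)\coloneqq\cH^1(P_j^{-1}([p,q]))$ and $m(p,q)\coloneqq\cH^1(\Gamma^+\cup\Gamma^-)$. Both arcs project onto $[p,q]$. So, if (i) holds at $o\in[p,q]$, they pass through both $o_j^+$ and $o_j^-$ for large $j$. Along any subsequence on which $m_j(p,q)$ is bounded, the images of the arcs therefore subconverge uniformly to two curves whose union contains $\Gamma^+\cup\Gamma^-$. It follows that $\liminf_jm_j\geq m$ almost everywhere.

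On the other hand, let $e\in\Sp^1$ be the direction of $q-p$, and write $p=ae^\perp+se$ and $q=ae^\perp+s'e$. Then $\de p\,\de q=(s'-s)\,\de s\,\de s'\,\de a\,\de e$, and the coarea formula yields
\[
\iint_{D\times D}m_j\,\de p\,\de q=\int_{F_j^{-1}(Q)}\int_{\Sp^1}W(P_j,e)\,|\nu_j\times e^\perp|\,\de e\,\de\cH^2 .
\]
Here $W(o,e)=\frac12r_+r_-(r_++r_-)$, and $r_\pm$ are the distances from $o$ to the ends of the chord of $D$ through $o$ with direction $e$. The function $W$ is continuous, and the same formula holds for $m$. Thus \eqref{varifold} gives $\iint m_j\to\iint m$, and by Scheff\'e's lemma we may assume that $m_j\to m$ almost everywhere. Since $m\leq3|p-q|$, the first inequality follows.

Any two limit curves now have total length at most $m$, so they cannot leave $\Gamma^+\cup\Gamma^-$. If $p$ and $q$ are in the same open sector, then $\Gamma^+$ and $\Gamma^-$ are disjoint. In this case the arc starting at $p_j^\sigma$ ends at $q_j^\sigma$ for large $j$, and the lower limit of its length is at least $\cH^1(\Gamma^\sigma)$. The sum of the two lengths is at most $m_j\to m$, so each length converges to $\cH^1(\Gamma^\sigma)$.
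\end{proof}

A \emph{face} is the graph of $f^+$ or of $f^-$ over a closed sector of $D$. Let $Y$ be the \emph{disjoint} union of the six faces. The next proposition records how the surfaces $M_j$ glue the faces together.

\begin{proposition}\label{prop_dist}
There is a continuous pseudodistance $d$ on $Y$ with the following properties.
\begin{itemize}
\item[(a)] If $p^\sigma$ and $q^\sigma$ belong to the same face, then $d(p^\sigma,q^\sigma)\leq\cH^1(\Gamma^\sigma(p,q))$.
\item[(b)] Let $p$ belong to two closed sectors. In each face over the first sector, the point above $p$ has distance zero from the point above $p$ in some face over the second sector.
\item[(c)] If $o\in Y$, $0<r\leq R$, and the Euclidean ball $\overline B_r(o)$ is contained in $B$, then
\[
\cH^2\big(\{d(o,\cdot)<r\}\big)\leq\Big(\pi+\frac12\kappa\big(\overline B_r(o)\big)\Big)r^2 .
\]
\end{itemize}
\end{proposition}

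\begin{proof}
By Fubini's theorem we can choose inductively a countable dense set $S\subset D$, disjoint from the spokes, with the following property. The conclusions of Lemma~\ref{lem_lift} hold at every point of $S$, for every pair of distinct points of $S$, and for $(p,q)$ with $p\in S$ and almost every $q\in D$. Along a diagonal subsequence the limits
\[
d(p^\sigma,q^{\sigma'})\coloneqq\lim_j\min\{d_j(p_j^\sigma,q_j^{\sigma'}),R\},\qquad p,q\in S,
\]
exist and define a pseudodistance. By Lemma~\ref{lem_lift}(ii) it extends continuously to $Y$ and satisfies (a). Letting two points of $S$, one in each sector, tend to $p$ in the first inequality of Lemma~\ref{lem_lift}(ii), we get (b).

For (c), suppose first that $o=p^\sigma$ with $p\in S$, and let $\mathcal B_j$ be the intrinsic ball of radius $r$ around $p_j^\sigma$. It is relatively compact for large $j$, because $F_j$ is proper and $1$-Lipschitz. For almost every $q$, the inequality $d(o,q^{\sigma'})<r$ implies that $q_j^{\sigma'}\in\mathcal B_j$ for large $j$. To see this, use the triangle inequality through a point of $S$ close to $q$ in the same sector. The area formula for $P_j$, whose Jacobian is $|\nu_j\cdot e_3|$, together with Lemma~\ref{lem_lift}(i) and Fatou's lemma, gives
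\[
\cH^2\big(\{d(o,\cdot)<r\}\big)\leq\liminf_j\cH^2(\mathcal B_j).
\]
Moreover $\limsup_j\int_{\mathcal B_j}K_j^-\,\de\cH^2\leq\kappa(\overline B_r(o))$, so (c) follows from Lemma~\ref{lem_Fiala}. For a general $o$, apply this case to nearby centers in the same face and slightly smaller radii.
\end{proof}

The last lemma identifies the limits of our approximations.

\begin{lemma}\label{lem_unique}
Let $D\subset\R^2$ be a disc, $0<h'<h$, and $c>0$. Let $\Sigma'$ and $\Sigma''$ be closed generalized Gauss graphs in $D\times(-h,h)$, supported in $\{|z|\leq h',\ y_3\geq c\}$. If $|\Sigma'_0|=|\Sigma''_0|$, then $\Sigma'=\Sigma''$.
\end{lemma}

\begin{proof}
Use the coordinates $(p,z,\xi)$, where $\xi\coloneqq-(y_1,y_2)/y_3$. The difference $T$ of the two currents is closed in $D\times\R\times\R^2$. It annihilates $\de p_1\wedge\de p_2$ and $\alpha\coloneqq\de z-\xi\cdot\de p$, hence also $\de\alpha$. For $s\in(1,2)$ consider the diffeomorphism
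\[
\Xi(s,p,z,\xi)\coloneqq\big((p,s),(s\xi,z)\big)\in\big(D\times(1,2)\big)\times\R^3 .
\]
It pulls back the Liouville form to $s\xi\cdot\de p+z\,\de s=\de(sz)-s\alpha$. Thus $\Xi_\#(\llb(1,2)\rrb\times T)$ satisfies the hypotheses of Theorem~\ref{thm_Fu} with $n=3$, and $T=0$.
\end{proof}

\subsection{Approximation problems}
We can now prove the main result.

\begin{theorem}\label{thm_main}
Let $\Phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing and let $\eps>0$. There is a closed $\Sigma\in\curv_2^*(\R^3)$, with compact support and multiplicity one, with the following properties.
\begin{itemize}
\item[(i)] The function $\Phi(|L|)+|L|^4$ is $|\Sigma_0|$-summable, and $\cE(\Sigma)$, $\cA(\Sigma)$, $\cV(\Sigma)$ differ by less than $\eps$ from twice their values on $\Sp^2$.
\item[(ii)] Let $B$ be an open ball centered at the origin, and let $F_j\colon M_j\to B$ be regular surfaces with $\Sigma_{F_j}\wto\Sigma$ in $B\times\R^3_y$. Then
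\[
\int_{M_j}K_j^-\,\de\cH^2\to+\infty .
\]
In particular, $\Sigma$ is not approximable in any neighborhood of the origin.
\item[(iii)] $\Sigma$ is the limit in mass of closed currents $\Sigma^m\in\curv_2^*(\R^3)$. Each $\Sigma^m$ is a weak limit, with bounded masses, of Gauss graphs of pairs of disjoint smooth embedded spheres.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\Sigma$ from Proposition~\ref{prop_Sigma}, so that (i) holds.

(ii) Suppose that the integrals are bounded along a subsequence. After perturbations that are small in the strong $\cC^2$ topology, we may assume that the $F_j$ are smooth and that \eqref{standing} holds. We claim that
\begin{equation}\label{quantum}
\kappa\big(\overline B_{R_k}(b_k)\big)>1\qquad\text{for all large }k .
\end{equation}
These balls are disjoint, so \eqref{quantum} contradicts the finiteness of $\kappa$. Assume then that $\kappa(\overline B_R(b))\leq1$ for some large $k$, and let $d$ be given by Proposition~\ref{prop_dist}. We call \emph{apex} the point of a face above $b$.

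\emph{Step 1: selection of a sheet.} Let $o$ be the apex of one face. By (b) we can select one face over each sector whose apex has distance zero from $o$. By (a), the point of a selected face above $p$ has distance at most $1.01\,|p-b|$ from $o$.

The apex of every other face has distance greater than $R/10$ from $o$. Otherwise $\{d(o,\cdot)<R\}$ would contain the selected faces over $\{|p-b|<R/1.01\}$ and a fourth face over $\{|p-b|<0.9R/1.01\}$. Its area would then be at least
\[
\Big(1+\frac{0.81}3\Big)\frac{\pi R^2}{1.01^2}>3.9R^2>\Big(\pi+\frac12\Big)R^2,
\]
contrary to (c).

Consequently, over $\{|p-b|\leq R/30\}$ we have $d(o,\cdot)<R/20$ on the selected faces and $d(o,\cdot)>R/20$ on the others. If such a point $p$ lies on a spoke, (b) now shows that the points above $p$ in the two adjacent \emph{selected} faces have distance zero.

\emph{Step 2: the sheet has a crease.} Two of the three selected faces have the same sign $\sigma$, and their sectors share a spoke. In the square around the marked point of this spoke, the two faces form the graph of $g_i+\sigma\gamma|t|$.

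Let $p$ and $E$ be as in Lemma~\ref{lem_ball}. By Step~1 the two copies of $p^\sigma$ have distance zero. Each segment defining $E$ lies in one closed sector, so (a) gives $d(p^\sigma,\cdot)<\lambda$ on $E$. Comparing Lemma~\ref{lem_ball} with (c), we find
\[
\kappa\big(\overline B_\lambda(p^\sigma)\big)\geq\frac{6\lambda}{\ell}.
\]
The admissible points $p$ are spaced $2\lambda$ apart in an interval of length $2\ell$, and $\lambda\leq\ell/6$. Taking every other one gives at least $\ell/(3\lambda)$ disjoint balls inside $B_R(b)$. Hence $\kappa(B_R(b))\geq2$, against our assumption. This proves \eqref{quantum}.

The last assertion of (ii) follows by restricting to a small ball, since \eqref{mass} dominates $\int K^-$.

(iii) Define $\Sigma^m$ as in \eqref{defSigma}, with $g$ replaced by the smooth function $g^m\coloneqq g_1+\dots+g_m$. The proof of Proposition~\ref{prop_Sigma} applies to $\Sigma^m$. The currents $\Sigma^m$ and $\Sigma$ differ only over $\bigcup_{i>m}\spt g_i$, and therefore $\M(\Sigma-\Sigma^m)\to0$.

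Fix $m$. For small $\tau>0$, the function $w_\tau\coloneqq\sqrt{v^2+\tau^2}$ is smooth on $N$, and the normal graphs of $g^m\pm w_\tau$ are disjoint embedded spheres. Outside $Z$ we have
\[
|\nabla w_\tau|\leq|\nabla v|,\qquad
\nabla^2w_\tau=\frac v{w_\tau}\nabla^2v+\frac{\tau^2}{w_\tau^3}\nabla v\otimes\nabla v .
\]
The first summand is bounded and the second has rank at most one. Hence the curvatures of these spheres satisfy
\[
|L|+|K|\leq C_m\big(1+\tau^2w_\tau^{-3}|\nabla v|^2\big).
\]
The right-hand side has bounded integral, because $\int_N\Delta w_\tau\,\de\cH^2=0$. So the Gauss graphs have bounded masses. As $\tau\to0$ we have $w_\tau\to|v|$ uniformly and $\nabla w_\tau\to\nabla|v|$ almost everywhere. Every weak limit $\Sigma'$ of the Gauss graphs thus satisfies $|\Sigma'_0|=|\Sigma^m_0|$. Lemma~\ref{lem_unique}, applied in cylinders whose axes are normal to $N$, gives $\Sigma'=\Sigma^m$.
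\end{proof}

The choice $\Phi(t)=e^t$ gives $L\in L^p$ for every finite $p$. The consequences for the Canham--Helfrich problem are as follows.

\begin{corollary}\label{cor_min}
Let \eqref{constants} hold, and let $\Sigma$ and $A$ be as in Section~\ref{sec:example}.
\begin{itemize}
\item[(i)] If the Gauss graphs of closed immersed surfaces $M_j$, contained in a bounded set, converge weakly to $\Sigma$, then $\cE(M_j)\to+\infty$.
\item[(ii)] The only closed special generalized Gauss graph supported in $A\times\Sp^2$, with area $\cA(\Sigma)$ and volume $\cV(\Sigma)$, is $\Sigma$. Thus, for these data and a large a priori bound, the minimizer among special generalized Gauss graphs in \cite[Theorem~4.9]{KLM24} is not approximable.
\end{itemize}
\end{corollary}

\begin{proof}
Under \eqref{constants} the integrand in \eqref{CH} is at least $c_1|L|^2-c_2\geq2c_1K^--c_2$, with $c_1>0$. The areas converge, so (i) follows from Theorem~\ref{thm_main}(ii).

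Let $\Sigma'$ be a current as in (ii). Being special, it has no mass over $\cH^2$-null subsets of $A$. Outside such a subset $A$ is an embedded surface, and $\Sigma'\res\varphi=0$ forces $y=\pm\nu$. Hence $\Sigma'$ is carried by $(F,\nu)(X)\cup(F,-\nu)(X)$. These are disjoint connected surfaces, properly embedded in $(\R^3\setminus Z)\times\Sp^2$. By the constancy theorem $\Sigma'$ has constant multiplicities $\beta_+$ and $\beta_-$ on them. The constraints read $\beta_++\beta_-=1$ and $\beta_+-\beta_-=1$, so $\Sigma'=\Sigma$. Finally, the a priori bound in \cite{KLM24} concerns $\int K^2\,\de|\Sigma_0|$, which is finite by \eqref{summable}.
\end{proof}

The next theorem shows that the curvature has to be unbounded in any local counterexample of this kind.

\begin{theorem}\label{thm_bounded}
Let $\Sigma\in\curv_2^*(\Omega)$ be closed, and assume that $|L|\leq\Lambda$ almost everywhere for some constant $\Lambda$. Then every point of $\Omega$ has a neighborhood in which $\Sigma$ is approximable.
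\end{theorem}

\begin{proof}
Let the point be the origin. Constants may depend on $\Lambda$. Note that $\|\Sigma\|\leq C|\Sigma_0|$.

\emph{Step 1: there are finitely many normals at the origin.} Let $w=(0,y)\in\spt\Sigma$ and put $m(r)\coloneqq\|\Sigma\|(B_r(w))$. For almost every small $r$, the current $\Sigma\res B_r(w)$ is a generalized Gauss graph whose boundary has mass at most $m'(r)$. Compactly supported integral $2$-varifolds satisfy $\|V\|(\R^3)^{1/2}\leq C\|\delta V\|(\R^3)$, see \cite[7.1]{All72}. Together with \eqref{firstvar}, this gives
\[
m^{1/2}\leq C(m+m').
\]
Since $m>0$ and $m(r)\to0$ as $r\to0$, we infer that $m(r)\geq cr^2$ for small $r$, with $c>0$ independent of $w$.

By \eqref{firstvar} again, $V_\Sigma$ has bounded mean curvature. The monotonicity formula \cite[Section~5]{All72} then gives $\|\Sigma\|(B_r(0)\times\Sp^2)=O(r^2)$. Hence only finitely many points of $\spt\Sigma$ lie over the origin.

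Over a small ball $B$, the current $\Sigma$ is therefore a finite sum of closed special generalized Gauss graphs, each with normals in a spherical cap of radius less than $\pi/8$. A disjoint union of immersions is an immersion, so it suffices to approximate one summand near the origin. We call it $\Sigma$ again and assume that its cap is centered at $e_3$.

\emph{Step 2: ordered sheets.} The closed current $\Pi_\#\Sigma$ is the boundary in $B$ of an integer-valued function $\vartheta$ of bounded variation, and $-D\vartheta=\Pi_\#(y|\Sigma_0|)$. Thus $\vartheta$ is nonincreasing in every direction within the angle $3\pi/8$ of $e_3$. The boundaries of its superlevel sets are then $\frac12$-Lipschitz graphs. Their total area is finite, so only finitely many of them meet a smaller ball.

In a small cylinder $D\times(-r,r)$, where $D$ is the disc of radius $r$, only the graphs through the origin remain. Call them $u_1\geq\dots\geq u_n$, so that $|u_k|\leq r/2$. Since $y$ is the upward normal almost everywhere, $|\Sigma_0|$ is the sum of the area measures of these graphs, lifted by their upward normals.

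\emph{Step 3: each sheet is a difference of convex functions.} In the coordinates $(p,z,\xi)$ of Lemma~\ref{lem_unique}, the tangent planes of $\Sigma$ are positively oriented graphs over the $p$-plane, on which
\[
\de z=\xi\cdot\de p\qquad\text{and}\qquad|\de\xi|\leq C|\de p| .
\]
The slice of $\Sigma$ over almost every segment of $D$ is an integral $1$-current whose boundary lies over the endpoints. It splits without cancellation into simple Lipschitz curves \cite[4.2.25]{Fed69}. By the displayed relations and the orientation, each curve is a graph over the whole segment, and its height has second derivative bounded by $C$.

The functions $u_1,\dots,u_n$ are these heights in decreasing order. So $u_1+\dots+u_k$ is the maximum of all sums of $k$ heights. It follows that $u_1+\dots+u_k+kC|p|^2/2$ is convex on almost every segment, and by continuity on $D$. Taking differences, we can write $u_k=a_k-a_k'$ with $a_k$ and $a_k'$ convex and Lipschitz.

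\emph{Step 4: mollification.} As in \cite{PR13}, we mollify the sheets. Let $u_k^\tau$ and $c_k^\tau$ be the mollifications of $u_k$ and $a_k+a_k'$ on a smaller disc. Since $-\nabla^2c_k^\tau\leq\nabla^2u_k^\tau\leq\nabla^2c_k^\tau$, we have
\[
|\nabla^2u_k^\tau|\leq\Delta c_k^\tau,\qquad|\det\nabla^2u_k^\tau|\leq\det\nabla^2c_k^\tau .
\]
The $c_k^\tau$ are convex with uniformly bounded gradients, so the right-hand sides have bounded integrals. Hence the sums over $k$ of the Gauss graphs of the $u_k^\tau$ have bounded masses. By Step~2, each weak limit $\Sigma'$ as $\tau\to0$ satisfies $|\Sigma'_0|=|\Sigma_0|$. Lemma~\ref{lem_unique} gives $\Sigma'=\Sigma$.
\end{proof}

\begin{remark}
The absence of boundary in Theorem~\ref{thm_main}(ii) is essential. Deleting from $X$ the part over a small smooth neighborhood of $Z$ leaves a compact immersed surface with boundary, whose Gauss graph is close to $\Sigma$ in mass.
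\end{remark}

\subsection{Regularity of the strata}
We now work in any dimension and drop the sign condition. Let $\Omega\subseteq\R^{n+1}$ be open. An \emph{integral Legendrian current} is a locally integral $n$-current $T=\llb G,\eta,\beta\rrb$ in $\Omega\times\R^{n+1}$, supported in $\Omega\times\Sp^n$, such that $T\res(y\cdot\de x)=0$. We take $G$ to be a Borel subset of $\spt T$, and we write $\Pi(x,y)\coloneqq x$ and $G_x\coloneqq\{y:(x,y)\in G\}$.

The next proof applies the slicing method of Ambrosio and Kirchheim \cite[Section~7]{AK00} to a gauge of Kor\'anyi type. A related comparison between horizontal currents and metric currents in Heisenberg groups is made in \cite{FP25}.

\begin{lemma}\label{lem_quadratic}
Up to an $\cH^n$-null set, $G$ is covered by countably many measurable sets $W$ such that, for some constant $C_W$,
\begin{equation}\label{quadratic}
|y\cdot(x'-x)|\leq C_W\big(|x'-x|^2+|y'-y|^2\big)\qquad\text{for all }(x,y),(x',y')\in W .
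\end{equation}
\end{lemma}

\begin{proof}
Restricting $T$ to suitable balls, we may assume that it has compact support. Let $P\colon\R^{2n+2}\to\R^n$ be a coordinate projection, and let $G_P$ be the part of $G$ where the tangential Jacobian of $P$ is nonzero. The finitely many sets $G_P$ cover almost all of $G$. For almost every $s\in\R^n$, the slice $T_s\coloneqq\langle T,P,s\rangle$ is a finite sum of Dirac masses, with nonzero integer weights, at the points of $G_P\cap P^{-1}(s)$.

Let $\psi$ be a $\cC^1$ function with $|\psi|\leq1$ and tangential gradient $|\nabla^G\psi|\leq1$ almost everywhere. Test $\partial T$ on the forms $\psi\,P^*\zeta$, where $\zeta$ is an $(n-1)$-form on $\R^n$. This shows that $s\mapsto T_s(\psi)$ has bounded variation, with derivative dominated by $C\mu$, where $\mu\coloneqq P_\#(\|T\|+\|\partial T\|)$. Denoting the maximal function of $\mu$ by $\mathcal M\mu$, we obtain
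\begin{equation}\label{maximal}
|T_s(\psi)-T_{s'}(\psi)|\leq C\big(\mathcal M\mu(s)+\mathcal M\mu(s')\big)|s-s'|
\end{equation}
for $s,s'$ outside a null set. By the separability of $\cC^0(\spt T)$, this set can be chosen independent of $\psi$.

For $m\in\mathbb N$, let $W_m$ be the set of $w\in G_P$ such that $s=P(w)$ is not exceptional, $\mathcal M\mu(s)\leq m$, and the atoms of $T_s$ are at mutual distance at least $2/m$. By the area formula, these sets cover almost all of $G_P$.

Fix $w=(x,y)\in W_m$ and define, for $w'=(x',y')$,
\[
\rho(w')\coloneqq\big(|w'-w|^4+(y\cdot(x'-x))^2\big)^{1/4}.
\]
On the tangent planes of $G$ we have $y\cdot\de x'=(y-y')\cdot\de x'$. Therefore
\[
4\rho^3|\nabla^G\rho|\leq4|w'-w|^3+2|y\cdot(x'-x)|\,|y'-y|\leq6\rho^3 .
\]
Now let $w'\in W_m$ satisfy $0<|w'-w|<1/m$, and put $r\coloneqq\min\{\rho(w'),1/m\}$. Take $\psi\coloneqq r\chi(\rho/r)$, where $\chi\colon[0,\infty)\to[0,1/2]$ is smooth, equals $1/2$ near $0$, vanishes on $[1,\infty)$, and has $|\chi'|\leq2/3$. This $\psi$ is admissible in \eqref{maximal} and vanishes outside $B_{1/m}(w)$. In that ball the only atom of $T_{P(w)}$ is $w$ and the only atom of $T_{P(w')}$ is $w'$. Since $\psi(w)=r/2$ and $\psi(w')=0$, we get
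\[
r\leq4Cm|w'-w| .
\]
If $|w'-w|$ is small in terms of $m$, this forces $r=\rho(w')$, and \eqref{quadratic} follows. For the remaining pairs, \eqref{quadratic} follows from $|y\cdot(x'-x)|\leq|w'-w|$.
\end{proof}

\begin{theorem}\label{thm_reg}
Let $T=\llb G,\eta,\beta\rrb$ be an integral Legendrian current and let $1\leq k\leq n$. Then the stratum
\[
E_k\coloneqq\{x\in\Omega:\cH^{n-k}(G_x)>0\}
\]
is covered, up to an $\cH^k$-null set, by countably many $k$-dimensional submanifolds of class $\cC^2$. In particular, $\Pi(G)=E_n$ is $\cC^2$-rectifiable.
\end{theorem}

\begin{proof}
Changing $G$ by an $\cH^n$-null set changes $E_k$ by an $\cH^k$-null set \cite[2.10.25]{Fed69}. By \cite[3.2.31]{Fed69}, the set $E_k$ is covered, up to a null set, by countably many $k$-dimensional $\cC^1$ graphs. Let $S$ be one of them, with bounded slope and with base coordinate $s\in\R^k$. By exhaustion, it suffices to show that every measurable $E\subseteq E_k\cap S$ of positive measure has a $\cC^2$-rectifiable subset of positive measure.

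Apply the coarea formula to $\Pi\colon G\cap\Pi^{-1}(S)\to S$. For almost every $x\in S$ and $\cH^{n-k}$-almost every $y\in G_x$, the projection $\Pi$ maps the tangent plane of $G$ at $(x,y)$ onto $T_xS$, and consequently $y\perp T_xS$. Almost all of these points $(x,y)$ are covered by countably many $n$-dimensional $\cC^1$ manifolds on which $s$ is a submersion. These manifolds have bi-Lipschitz charts of the form $(s,t)\in\R^k\times\R^{n-k}$.

We construct, on a subset of $E$ of positive measure, linearly independent Lipschitz normal fields $y_1,\dots,y_{n+1-k}$, each with graph contained in one of the sets $W$ of Lemma~\ref{lem_quadratic}. Suppose that $i$ such fields are given, with $0\leq i\leq n-k$. Their span meets $\Sp^n$ in an $\cH^{n-k}$-null set, whereas $\cH^{n-k}(G_x)>0$. Hence, in some chart and for some $W$, the points of $W$ over the current subset, with $y$ normal to $S$ and outside the span, form a set of positive measure. By Fubini's theorem, fixing a suitable value of $t$ gives $y_{i+1}$ on a subset of positive measure.

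Pass to a compact subset of positive measure on which $|y_1\wedge\dots\wedge y_{n+1-k}|$ is bounded away from zero. There $x\mapsto T_xS$ is Lipschitz, and \eqref{quadratic}, applied to each field, gives
\[
\dist(x'-x,T_xS)\leq C|x'-x|^2 .
\]
By Whitney's extension theorem this subset lies in a graph of class $\cC^{1,1}$, which is $\cC^2$-rectifiable by \cite[3.1.15]{Fed69}.
\end{proof}

\end{document}
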